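# Estimating every symmetric norm of a data stream in nearly optimal multi-pass space

Claude

*Autonomous unpublished manuscript*

**Introduction.** A data stream is a sequence of $m$ records $(i,v)$, where $i\in[n]$ and $v$ is an integer with $|v|\le M$. Each record adds $v$ to the frequency $f_i$, and the final frequencies may have either sign. Throughout, $mM\le n^{O(1)}$. The first moment $F_1=\sum_i|f_i|$ is the simplest *symmetric norm*, that is, a norm $N$ on $\mathbb R^n$ that is unchanged by permuting coordinates or changing their signs. Other examples are the $\ell_p$ norms, the Orlicz norms and the top-$k$ norm (the sum of the $k$ largest magnitudes). An algorithm is *$\epsilon$-accurate* if its output lies in $(1\pm\epsilon)N(f)$ with probability at least $2/3$.

When $f=u-v$, the quantity $N(f)$ is a distance between two data sets. These can often be scanned more than once, or are held by two parties who can exchange several messages. We ask how much space or communication is then needed, as a function of both the norm and the accuracy. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log n$, and no other dependence on $\epsilon$.

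**Previous Work.** Ganguly and Kar [6], and independently Nelson and Woodruff [12], estimate $F_1$ in $\tilde O(\epsilon^{-2})$ space and polylogarithmic update time by treating heavy and light items separately. Kane et al. [9] obtain optimal space and fast updates for $\ell_p$, $p<2$. The dependence on $\epsilon$ cannot be improved by a constant number of passes, by the Gap-Hamming bound of Chakrabarti and Regev [4]. For $p>2$, the one-pass complexity is $\tilde\Theta(n^{1-2/p}\epsilon^{-2})$ (see [13] and its references). Woodruff and Zhou [15] show that two passes reduce this to $\tilde O(n^{1-2/p}\epsilon^{-4/p})$, which matches the multi-pass lower bound of Woodruff and Zhang [14].

For a general symmetric norm, Błasiok et al. [3] define a concentration parameter $\mathrm{mmc}(N)$. They give a one-pass algorithm with space $\mathrm{mmc}(N)^2\,\mathrm{poly}(\epsilon^{-1}\log n)$ and a lower bound of $\Omega(\mathrm{mmc}(N)^2)$. This determines the complexity only up to a polynomial in $1/\epsilon$. Lin et al. [11] study top-$k$ statistics, also with polynomial dependence on $1/\epsilon$.

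**This work.** We determine the multi-pass space complexity and the communication complexity of every symmetric norm, up to powers of $\log n$. In the analysis of [6], heavy and light items each contribute an error. A second pass removes the first error, since the heavy frequencies can then be counted exactly. We show that the error left by sampling the light items is essentially unavoidable, for every symmetric norm and any amount of interaction.

Consider a vector $x=(y,h^{[r]})$ made of a *background* $y\in\mathbb R^{n-r}$ and $r\ge1$ *spikes* of height $h>0$. Define

$$\alpha=1-\frac{N(y)}{N(x)},\qquad \kappa=\sum_{i=1}^n\min\Big(1,\frac{x_i^2}{h^2}\Big),\qquad \Lambda(N,\epsilon)=\sup_{(y,h,r):\ \alpha\ge\epsilon}\ \kappa\cdot\min\Big(1,\frac{\alpha^2}{\epsilon^2r}\Big). \tag{1}$$

Here $\alpha$ is the fraction of the norm due to the spikes, and $\kappa$ measures how well they are hidden. With space $s\ge\kappa$ one can find all of them. With less space one sees a fraction $s/\kappa$ of them, which causes a relative error of about $\alpha\sqrt{\kappa/(rs)}$ in the norm. We call the expression under the supremum the *value* of $(y,h,r)$.

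Let $n^{-1/2}\le\epsilon\le1/2$ and $\Lambda=\Lambda(N,\epsilon)$. Then $\epsilon^{-2}\le\Lambda\le n$, as is seen from $y=0$, $r=n$ and from $\kappa\le n$. For integer entries bounded by a large enough polynomial in $n$, we prove the following (Theorem 7).

* For $2\le P\le\epsilon\Lambda$, the optimal space of an $\epsilon$-accurate $P$-pass algorithm is $\tilde\Theta(\Lambda/P)$. The algorithm has update time $O(\log^2n)$ and uses $N$ only to evaluate its output. As in [3], that evaluation is done by an oracle.
* The randomized two-party communication complexity of estimating $N(u-v)$ is $\tilde\Theta(\Lambda)$. Two messages achieve this, so further rounds save at most a power of $\log n$.

The last section evaluates (1) in several cases. In the last two rows, $D\ge2$ and $n\ge1+D^2/\epsilon^2$.

| Norm | $\Lambda(N,\epsilon)$, up to constants |
|---|---|
| $\ell_p$, $1\le p\le2$ | $\epsilon^{-2}$ |
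| $\ell_p$, $p>2$ | $n^{1-2/p}\epsilon^{-4/p}$ |
| top-$k$ | $\min(n,\ n/(k\epsilon^2))$ |
| $\max(\lVert x\rVert_2,D\lVert x\rVert_\infty)$ | $D^2+\epsilon^{-2}$ |
| $\lVert x\rVert_2+D\lVert x\rVert_\infty$ | $D^2\epsilon^{-2}$ |

The first two rows recover the known multi-pass bounds. The last two norms are within a factor 2 of each other, yet their complexities can differ quadratically. Hence no parameter that is insensitive to constant distortion, such as $\mathrm{mmc}(N)$, can give the answer.

The algorithm uses the subsampling scheme of Indyk and Woodruff [8], with a second pass for exact frequencies as in [15]. What is new there is the analysis in terms of (1). Most of the work is in the lower bound. It combines the path argument of Bar-Yossef et al. [1] with the method of Hadar et al. [7] for estimating correlations. A multi-party composition of related problems was used for $F_p$ in [14]. A general norm raises an additional difficulty: it may be sensitive to spikes only near one particular background. The hard instances must therefore be built on that background, and the spikes cannot all have the same height.

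**Algorithm.** *Notation.* Let $L=\lceil\log_2n\rceil$. We write $F_2^{\rm res}(B)$ for the sum of squares of a vector without its $B$ largest magnitudes. Vectors with fewer than $n$ coordinates are padded with zeros. For a longer vector, $N$ means the norm of its $n$ largest magnitudes, which is again a symmetric norm. We normalize $N(e_1)=1$, so that $\|x\|_\infty\le N(x)\le\|x\|_1$. The following standard facts follow from convexity and symmetry.

* (N1) If, for every $u\ge0$, $x'$ has at least as many magnitudes above $u$ as $x$, then $N(x)\le N(x')$.
* (N2) Splitting an entry $a+b$ into two entries $a,b\ge0$ does not increase $N$.
* (N3) For $x\ge0$ there is $w\ge0$, ordered in the same way as $x$, with $\langle w,x\rangle=N(x)$ and $\langle w,z\rangle\le N(z)$ for all $z$.
* (N4) For $\lambda\ge1$, $N(y,(\lambda h)^{[r]})-N(y)\ge\lambda\,\big(N(y,h^{[r]})-N(y)\big)$.

We use two known tools.

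**Theorem 1** ([2], [5]). *(a) Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent $[0,1]$-valued variables with $\mathsf E X=\mu$. Then $|X-\mu|\le2\sqrt{t\mu}+2t$ with probability at least $1-8\cdot2^{-t}$.*

*(b) A* CountSketch *with $O(\log n)$ tables of $O(B)$ buckets is a linear sketch with update time $O(\log n)$. With probability at least $1-n^{-4}$, it estimates all coordinates of a fixed vector to within $(F_2^{\rm res}(B)/B)^{1/2}$.*

The parameters of the algorithm are $\epsilon$, an integer $s\ge1$ and a power of two $g\le n$. Let $t$ be an even integer that is a large enough multiple of $L$, and put $s'=\lceil s/g\rceil+t$. Choose a $t$-wise independent function $\phi=(\phi_1,\phi_2):[n]\to[2^L]\times[g]$. For $0\le j\le L$ and $a\in[g]$, let

$$S_j=\{i:\phi_1(i)\le2^{L-j}\},\qquad S_{j,a}=\{i\in S_j:\phi_2(i)=a\}.$$

For each $a\in[g]$ in turn, make two passes.

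1. For every $j$, keep a CountSketch of $f$ restricted to $S_{j,a}$, with $B=320s'$. After the pass, let $H_{j,a}$ be the $80s'$ items of $S_{j,a}$ with the largest estimated magnitudes, or all of $S_{j,a}$ if it has fewer.
2. Count the frequencies of the items of all the sets $H_{j,a}$ exactly. Add their contributions to the counters described next, and release the remaining memory.

Item $i$ is in *class* $k$ if $2^{k-1}<|f_i|\le2^k$, where $0\le k\le\lceil\log_2(mM)\rceil$. Let $\nu=O(\log n)$ be twice the number of classes. For $u\ge0$, let $n_k(u)$ be the number of class-$k$ items with $|f_i|>u$, and let $Z_{k,j}(u)$ be the number of those that lie in $\bigcup_aH_{j,a}$. Put $\psi(Z)=\max(0,Z-2\sqrt{tZ}-2t)$, which is non-decreasing in $Z$, and

$$\hat n_k(u)=\max\Big\{Z_{k,0}(u),\ \max_{1\le j\le L}\big\lceil2^j\psi(Z_{k,j}(u))\big\rceil\Big\}.$$

The algorithm stores $Z_{k,j}(u)$ only for $u$ on the grid $\Gamma_k=\{2^{k-1}(1+e/Q):0\le e<Q\}$, where $Q=\lceil2/\epsilon\rceil$. Its output $\hat f$ is a multiset, written as a list of values and multiplicities. The class-$k$ part of $\hat f$ has its entries in $\Gamma_k$, and exactly $\hat n_k(u)$ of them are at least $u$, for each $u\in\Gamma_k$. The estimate of the norm is $N(\hat f)$.

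**Analysis.** Put $\kappa_k=\sum_i\min(1,f_i^2/4^k)$, and let $j(k)$ be the least $j\ge0$ with $\kappa_k\le s2^j$. Note that $j(k)\le L$. Let Good be the event that all the CountSketch structures succeed and that the bound of Theorem 1(a) holds for the following sums:

* the number of class-$k$ items of $S_j$ with $|f_i|>u$, for all $k,j,u$;
* the sum of $\min(1,f_i^2/4^k)$ over $S_{j(k),a}$, for all $k,a$.

There are polynomially many distinct sums, so Good has probability $1-O(1/n)$. We assume Good from now on, and also $f\ne0$.

We first show that every class-$k$ item of $S_{j(k)}$ is found. Each sum of the second kind has mean at most $s'$, and so is at most $5s'$. Thus $S_{j(k),a}$ has at most $5s'$ items with $|f_i|\ge2^k$, and its other items have sum of squares at most $5s'4^k$. The CountSketch error is therefore at most $2^k/8$. A class-$k$ item has estimated magnitude above $(3/8)2^k$. Any item with such an estimate has $|f_i|>2^k/4$, and there are at most $80s'$ of these. So all class-$k$ items of $S_{j(k),a}$ lie in $H_{j(k),a}$.

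Next we compare $\hat n_k$ with $n_k$. Let $X$ be a sum of the first kind and $\mu=2^{-j}n_k(u)$ its mean. From $|X-\mu|\le2\sqrt{t\mu}+2t$ we get

$$\mu-4\sqrt{t\mu}-7t\le\psi(X)\le\mu .$$

Since $Z_{k,j}(u)\le X$, we always have $\hat n_k\le n_k$. For $j=j(k)$ we have $Z_{k,j}(u)=X$. If $j(k)=0$, this gives $\hat n_k=n_k$. Otherwise $\kappa_k>s$ and $2^{j(k)}<2\kappa_k/s$. As $\min(1,4\sqrt{t/\mu}+7t/\mu)\le11\sqrt{t/\mu}$, we obtain, whenever $n_k(u)>0$,

$$1-\frac{\hat n_k(u)}{n_k(u)}\le\min\Big(1,\ 16\sqrt{\frac{t\kappa_k}{s\,n_k(u)}}\Big). \tag{2}$$

Let $\tilde f$ be the multiset whose class-$k$ part has $\hat n_k(u)$ entries above $u$, for every real $u\ge0$. By (N1), $N(\tilde f)\le N(f)$. The output $\hat f$ arises from $\tilde f$ by lowering each entry to the next grid point below it. Hence $(1-\epsilon/2)N(\tilde f)\le N(\hat f)\le N(\tilde f)$.

It remains to bound $N(f)-N(\tilde f)$. Fix a symmetric norm $N$ such that $s\ge192^2\nu^4t\Lambda$, where $\Lambda=\Lambda(N,\epsilon)$. Take $w$ from (N3) for the vector $|f|$. List the class-$k$ items so that $|f_i|$ and $w_i$ are both non-increasing, and let $W_k(r)$ be the sum of the first $r$ weights. The function $W_k$ is concave and $W_k(0)=0$. Place the class-$k$ entries of $\tilde f$ on these items, in decreasing order. Then

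$$N(f)-N(\tilde f)\le\langle w,|f|-\tilde f\rangle=\sum_k\int_0^{2^k}\big(W_k(n_k(u))-W_k(\hat n_k(u))\big)\,du .$$

Only classes with $j(k)\ge1$ contribute. By concavity and (2), the contribution of such a class is at most

$$N(f)\cdot\beta\cdot\min\Big(1,16\sqrt{\frac{t\kappa_k}{sr}}\Big),\qquad\beta=\frac{2^kW_k(r)}{N(f)}, \tag{3}$$

for some $r$ between 1 and the size of the class. Here $\beta\le2$, because the items of the class exceed $2^{k-1}$ in magnitude.

We claim that (3) is at most $\epsilon N(f)/\nu$. This is clear if $\beta\le\epsilon/\nu$, so suppose $\beta>\epsilon/\nu$. In $|f|$, raise the first $r$ items of the class to $h=(2\nu+1)2^k$. Call the resulting vector $x$, and let $y$ consist of its other coordinates. Then $N(y)\le N(f)$ and $N(x)\ge\langle w,x\rangle\ge(1+2\nu\beta)N(f)$. The parameters of $(y,h,r)$ therefore satisfy

$$\alpha\ge\min(\nu\beta,1/2)\ge\max(\epsilon,\beta/4),\qquad\kappa\ge\frac{\kappa_k}{9\nu^2}>\frac{s}{9\nu^2}\ge\Lambda .$$

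The value of this triple is at most $\Lambda$, while $\kappa>\Lambda$. So $\kappa\alpha^2/(\epsilon^2r)\le\Lambda$, and hence $\beta\le12\nu\epsilon\sqrt{r\Lambda/\kappa_k}$. It follows that (3) is at most $192\nu\epsilon\sqrt{t\Lambda/s}\,N(f)\le\epsilon N(f)/\nu$, as claimed. Summing over the $\nu/2$ classes gives $N(\tilde f)\ge(1-\epsilon/2)N(f)$.

The sketches and the lists take $O(s'\log^3n)$ bits, and the counters take $O(\epsilon^{-1}\log^3n)$ bits. An update evaluates $\phi$ and touches at most $L+1$ sketches, or searches one sorted list. Between passes, the sets $H_{j,a}$ are found by a scan of $[n]$ in time $\tilde O(n)$. This establishes the upper bound.

**Theorem 2.** *Let $n^{-1/2}\le\epsilon\le1/2$ and $mM\le n^{O(1)}$. The algorithm makes $2g$ passes, uses $O((s/g+\epsilon^{-1}+\log n)\log^3n)$ bits and has update time $O(\log^2n)$. With probability $1-O(1/n)$, its output satisfies*

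$$(1-\epsilon)N(f)\le N(\hat f)\le N(f)$$

*simultaneously for all symmetric norms $N$ with $s\ge192^2\nu^4t\,\Lambda(N,\epsilon)$. Here $\nu^4t=O(\log^5n)$.* □

**Lower bound.** Alice holds $u$ and Bob holds $v$. They share random bits, and one of them must output an $\epsilon$-accurate estimate of $N(u-v)$. We first show that a short protocol cannot detect a small change in the number of hidden spikes. We then show that an accurate estimate would detect such a change.

Information and the divergence $\mathrm{KL}$ are measured in bits. The Hellinger distance $\mathrm{He}$ is the metric given by $\mathrm{He}^2(R,R')=1-\sum_\pi\sqrt{R(\pi)R'(\pi)}$. If $\xi$ is a uniform sign and $\Pi$ has law $R_\xi$, then $I(\Pi;\xi)\ge\mathrm{He}^2(R_+,R_-)$ [1]. We also use the fact that a sign with mean $z$ has entropy at least $1-z^2$.

Let $\iota(\rho,a,b)$ be the mutual information of two signs $\xi,\zeta$ whose joint law is proportional to $(1+\rho\xi\zeta)(1+a\xi)(1+b\zeta)$.

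**Lemma 3.** *There is a constant $c_0\ge4$ such that, for $\rho\in[0,1/2]\cup\{1\}$ and $a,b\in[-1,1]$ with $1+\rho ab>0$,*

$$\iota(\rho,0,0)-\iota(\rho,a,b)\le c_0\rho^2(a^2+b^2).$$

*Proof.* Call the left side $\Psi(\rho,a,b)$. Since $\iota(\rho,0,0)\le\rho^2$, we may assume $|a|,|b|\le1/2$. If $\rho=1$, then $\xi=\zeta$ has mean $(a+b)/(1+ab)$, and so $\Psi\le(a+b)^2/(1+ab)^2\le4(a^2+b^2)$.

For the other case, note that $\Psi$ is smooth in a neighbourhood of the cube $[-1/2,1/2]^3$. Mutual information is non-negative and vanishes at $\rho=0$, so $\Psi=\partial_\rho\Psi=0$ at $\rho=0$. Also $\Psi(\rho,0,0)=0$ and $\Psi(\rho,a,b)=\Psi(\rho,-a,-b)$, so $\partial_a\Psi=\partial_b\Psi=0$ at $a=b=0$. Taylor's formula in each of two variables gives

$$\Psi(\rho,a,b)=\int_0^1\!\!\int_0^1(1-\sigma)(1-\tau)\,\partial_\sigma^2\partial_\tau^2\big[\Psi(\sigma\rho,\tau a,\tau b)\big]\,d\sigma\,d\tau=O\big(\rho^2(a^2+b^2)\big).\qquad\square$$

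We now define a distribution $\mathcal P_\rho$ on inputs. It has independent *slots* $j$, each with an odd integer $d_j\ge3$ and a probability $q_j\le1/2$. The *mode* $\tau_j$ of a slot is $*$ with probability $q_j$, and is otherwise uniform in $\{1,\dots,d_j\}$. The slot has two signs $\xi_j,\zeta_j$, each uniform given the mode. They have correlation $\rho$ in mode $*$ and are independent in the other modes. Alice receives $U_j$ and Bob receives $V_j$, as follows.

| Mode | $U_j$ | $V_j$ |
|---|---|---|
| $e$ odd | $e+\xi_j$ | $e$ |
| $e$ even | $e$ | $e+\zeta_j$ |
| $*$ | $0$ if $\xi_j=-1$, else $d_j+1$ | $1$ if $\zeta_j=-1$, else $d_j$ |

Thus $|U_j-V_j|=d_j$ if $\tau_j=*$ and $\xi_j\ne\zeta_j$, which has probability $q_j(1-\rho)/2$. In all other cases $|U_j-V_j|=1$.

**Lemma 4.** *Let $\rho\in[0,1/2]\cup\{1\}$, and let $\Pi$ be the transcript of a deterministic protocol on $(U,V)$ that uses at most $C$ bits. Then*

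$$\mathrm{KL}\big(\mathcal P_\rho(\Pi)\,\|\,\mathcal P_0(\Pi)\big)\le16c_0\,\rho^2\,C\,\max_jq_jd_j^2 .$$

*Proof.* All mutual informations are under $\mathcal P_\rho$. The first step follows [7]. Fix the modes $\tau$. The divergence between the two laws of $(\xi,\zeta)$ is then $I(\xi;\zeta)$. By the chain rule, it equals the divergence between the two laws of $\Pi$ plus the expected divergence between the two laws of $(\xi,\zeta)$ given $\Pi$. Transcripts correspond to rectangles, so under $\mathcal P_0$ the vectors $\xi$ and $\zeta$ are independent given $\Pi$. The divergence of a joint law from a product law is at least its mutual information. So the last term is at least $I(\xi;\zeta\mid\Pi)$.

The modes have the same law under both distributions. Averaging over them and applying the chain rule again,

$$\mathrm{KL}\big(\mathcal P_\rho(\Pi)\|\mathcal P_0(\Pi)\big)\le I(\xi;\zeta\mid\tau)-I(\xi;\zeta\mid\Pi,\tau)\le\sum_j\Big[I(\xi_j;\zeta_j\mid\tau_j)-I(\xi_j;\zeta_j\mid\Pi,\tau_j,\Omega_j)\Big], \tag{4}$$

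where $\Omega_j=\big((\tau_i)_{i\ne j},\xi_{<j},\zeta_{>j}\big)$ is independent of slot $j$. Modes other than $*$ contribute at most zero to the $j$th bracket.

Fix $j$ and a value of $\Omega_j$, and write $d=d_j$. The remaining signs $\xi_{>j}$ and $\zeta_{<j}$ are independent, so the players' inputs outside slot $j$ are independent. Hence, if slot $j$ holds the pair $(p,p')$, the law of the transcript factors as $R_{p,p'}(\pi)=F(\pi,p)F'(\pi,p')$. In mode $*$ we can therefore write the law given $(\xi_j,\zeta_j)$ as

$$\bar R(\pi)(1+a_\pi\xi_j)(1+b_\pi\zeta_j),$$

where $\bar R$ is the average of the four laws and $a_\pi,b_\pi\in[-1,1]$. The transcript $\pi$ has probability $\bar R(\pi)(1+\rho a_\pi b_\pi)\le2\bar R(\pi)$. Given $\pi$, the two signs have mutual information $\iota(\rho,a_\pi,b_\pi)$. By Lemma 3, the bracket in mode $*$ is at most $2c_0\rho^2\sum_\pi\bar R(\pi)(a_\pi^2+b_\pi^2)$. Moreover,

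$$\mathrm{He}^2(R_{0,1},R_{d+1,d})=1-\sum_\pi\bar R(\pi)\sqrt{(1-a_\pi^2)(1-b_\pi^2)}\ge\frac12\sum_\pi\bar R(\pi)(a_\pi^2+b_\pi^2).$$

As in [1], join these two inputs by the path $(0,1),(2,1),(2,3),(4,3),\dots,(d+1,d)$. The two ends of its $e$th edge are the two possible inputs in mode $e$. Let $\delta_{j,e}$ be the squared Hellinger distance between their transcript laws, averaged over $\Omega_j$. By the triangle and Cauchy–Schwarz inequalities, the $j$th bracket of (4) is at most

$$4c_0\rho^2q_jd_j^2\cdot\frac1{d_j}\sum_{e}\delta_{j,e}. \tag{5}$$

For odd $e$ we have $\delta_{j,e}\le I(\Pi;\xi_j\mid\Omega_j,\tau_j=e)$. In this mode $\xi_j$ is independent of all other signs and modes, so conditioning also on $\zeta_{\le j}$ cannot decrease the information. For even $e$ the same holds for $\zeta_j$ and $\xi_{\ge j}$. Therefore

$$\frac{1-q_j}{d_j}\sum_e\delta_{j,e}\le I(\Pi;\xi_j\mid\tau,\xi_{<j},\zeta)+I(\Pi;\zeta_j\mid\tau,\zeta_{>j},\xi).$$

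By the chain rule, the right sides sum to at most $2C$. Substituting in (5) and using $q_j\le1/2$ gives the lemma. □

The next lemma places these slots inside a given background.

**Lemma 5.** *Let $0<\epsilon\le1/2$, let $y\in\mathbb Z_{\ge0}^{n-r}$, and let $h,r$ be positive integers with $N(y,h^{[r]})>e^{3\epsilon}N(y)$. Define $\alpha$ as in (1). Let $J$ be a non-empty set of coordinates with $1\le y_j\le h$, and suppose that*

$$E=\sum_{j\in J}y_j^2\ \ge\ 16r\max_{j\in J}y_j^2 .$$

*Then every protocol that is $\epsilon$-accurate on non-negative integer vectors with entries at most $\max(\|y\|_\infty,(3L+5)h)$ communicates*

$$\Omega\Big(\frac{E}{h^2L^3}\min\Big(1,\frac{\alpha^2}{\epsilon^2r}\Big)\Big)\ \text{bits}.$$

*Proof.* The protocol must send at least one bit. Let $C$ be its cost plus one. Put

$$T_0=(3L+4)h,\qquad K=E/T_0^2,\qquad A=K/(512c_0C),\qquad G(B,T)=N(y,T^{[B]}).$$

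If $A<c_1L$, for a large constant $c_1$ fixed below, then $C=\Omega(E/(h^2L^3))$ and we are done. So assume $A\ge c_1L$.

*The instances.* Fix an integer $T\in[4h,T_0]$. For $j\in J$, let $d_j$ be the largest odd integer with $d_jy_j\le T$. Then $d_j\ge3$ and $d_jy_j-y_j>T-3h$. For $0\le\lambda\le E/(4\max_Jy_j^2)$ and an integer $0\le b\le r$, define a random vector $z(b,\lambda)$ as follows. Start from $y$. Put each $j\in J$ in a set $I$ independently with probability $\lambda y_j^2/E$, and replace $y_j$ by $d_jy_j$ for $j\in I$. Finally, append $b$ entries equal to $T$. We have $\mathsf E|I|=\lambda$, and by (N1) and (N2),

$$G(|I|,T-3h)\le N(z(b,\lambda))\le G(|I|+b,T). \tag{6}$$

Use the coordinates of $J$ as slots, with $q_j=2\lambda y_j^2/E\le1/2$. Give Alice $y_jU_j$ and Bob $y_jV_j$ on $J$. Give Alice the rest of $y$ and the $b$ appended entries, and give Bob zeros there. Under $\mathcal P_\rho$, the vector $|u-v|$ is distributed as $z(b,(1-\rho)\lambda)$. Also $q_jd_j^2\le2\lambda/K$. This yields the following rule.

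> $(\ast)$ Let $\rho\in(0,1/2]\cup\{1\}$ and $\rho^2\lambda\le A$. Suppose that $N(z(b,(1-\rho)\lambda))\le\theta$ and $N(z(b,\lambda))\ge\theta'$ each hold with probability at least $0.99$. Then $\theta'\le e^{3\epsilon}\theta$.

Indeed, if $\theta'>e^{3\epsilon}\theta$, then $(1-\epsilon)\theta'>(1+\epsilon)\theta$. Append to the transcript one bit saying whether the estimate exceeds $(1+\epsilon)\theta$. This bit distinguishes $\mathcal P_0$ from $\mathcal P_\rho$ with advantage above $0.3$, and it still does so for some fixed value of the shared randomness. But Lemma 4 bounds the divergence by $32c_0\rho^2\lambda C/K\le1/16$, so by Pinsker's inequality the advantage is below $0.2$.

*The first spikes.* Let $B_0=\lfloor A/2\rfloor\ge A/3$. Apply $(\ast)$ with $T=T_0$, $b=0$, $\rho=1$ and $\lambda=2B_0$. This $\lambda$ is allowed, because $A\le K/4$. The first vector in $(\ast)$ is $y$. For the second, Chebyshev's inequality gives $|I|\ge B_0$ with probability at least $0.99$. By (6),

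$$G(B_0,T_0-3h)\le e^{3\epsilon}N(y). \tag{7}$$

Since $G(r,h)>e^{3\epsilon}N(y)$, it follows that $r>B_0$.

*Doubling the number of spikes.* We claim that for integers $B_0\le B<r$ and $T\in[4h,T_0]$,

$$G(2B,T-3h)\le\exp\big(48\epsilon\sqrt{B/A}\big)\,G(B,T). \tag{8}$$

Every $\lambda\le4B$ is allowed, by the assumption on $E$. The norm of $z(b,\lambda)$ need not be concentrated. However, its fluctuations can be offset by a small change in $b$.

The number of entries of $z(b,\lambda)$ above a level $\sigma\ge0$ is

$$\#\{j:y_j>\sigma\}+\#\{j\in I:y_j\le\sigma<d_jy_j\}+b\cdot\mathbf 1[\sigma<T].$$

The middle term vanishes for $\sigma\ge T$. It is a sum of independent indicators with mean at most $4B$, and only $O(n)$ different sums occur as $\sigma$ varies. Let $\Delta=\lceil c_2\sqrt{BL}\rceil$ for a large absolute constant $c_2$, and take $z(b,\lambda)$ and $z(b+\Delta,\lambda)$ independent. As $B\ge L$, Bernstein's inequality shows that with probability at least $0.995$, all these sums are within $\Delta/2$ of their means in both vectors. In that event (N1) gives $N(z(b,\lambda))\le N(z(b+\Delta,\lambda))$. Let $\mu(b,\lambda)$ be a median of $N(z(b,\lambda))$. By independence,

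$$\Pr\big[N(z(b,\lambda))>\mu(b+\Delta,\lambda)\big]\le0.01,\qquad\Pr\big[N(z(b+\Delta,\lambda))<\mu(b,\lambda)\big]\le0.01. \tag{9}$$

Set $\rho=\frac14\sqrt{A/B}<\frac12$ and $S=\lceil3/\rho\rceil\le16\sqrt{B/A}$. For $0\le i\le S$, put

$$\lambda_i=4B(1-\rho)^{S-i},\qquad b_i=2\Delta(S-i).$$

Then $\rho^2\lambda_i\le A$ and $\lambda_0\le B/5$. Also $b_0\le64c_2B\sqrt{L/A}\le B/2$, provided $c_1\ge(128c_2)^2$. For $i<S$, apply $(\ast)$ with $b=b_i-\Delta=b_{i+1}+\Delta$ and $\lambda=\lambda_{i+1}$. By (9),

$$\mu(b_{i+1},\lambda_{i+1})\le e^{3\epsilon}\mu(b_i,\lambda_i).$$

Each such step gives up a few fixed spikes in return for more random ones. After $S$ steps, $\mu(0,4B)\le e^{3\epsilon S}\mu(b_0,\lambda_0)$.

For $\lambda=4B$, Chebyshev's inequality gives $|I|\ge2B$ with probability above $1/2$. For $\lambda=\lambda_0$, Markov's inequality gives $|I|\le B/2$ with probability above $1/2$. By (6), $\mu(0,4B)\ge G(2B,T-3h)$ and $\mu(b_0,\lambda_0)\le G(B,T)$. This proves (8).

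*Conclusion.* Start from (7), and apply (8) with $B=B_0,2B_0,4B_0,\dots$ as long as $B<r$, lowering $T$ by $3h$ each time. There are at most $L$ applications, so $T\ge4h$ in each of them. We end with at least $r$ spikes of height at least $h$. Summing the geometric series and using $r>A/3$,

$$\alpha\le\ln\frac{G(r,h)}{N(y)}\le3\epsilon+168\epsilon\sqrt{r/A}\le175\epsilon\sqrt{r/A}.$$

Hence $C=K/(512c_0A)=\Omega\big(K\alpha^2/(\epsilon^2r)\big)$, and $K=\Omega(E/(h^2L^2))$. □

We now pass from Lemma 5 to $\Lambda$. Let $n^{-1/2}\le\epsilon\le1/2$. We may assume that $n$ is large.

First take $r=\lfloor n/17\rfloor$ and $h=80$. Let $y$ have $16r$ ones and zeros elsewhere, and let $J$ be its support. Then $N(y)\le16N(1^{[r]})$, so $N(y,h^{[r]})\ge5N(y)>e^{3\epsilon}N(y)$ and $\alpha\ge4/5$. Lemma 5 gives the lower bound

$$\Omega(\epsilon^{-2}/L^3) \tag{10}$$

for every symmetric norm.

Next take a triple $(y,h,r)$ with $y\ge0$, $\alpha\ge\epsilon$ and value at least $\Lambda/2$, and let $x=(y,h^{[r]})$. Write $\kappa=\kappa_0+k+r$, where $k=\#\{j:y_j>h\}$ and $\kappa_0=\sum_{y_j\le h}y_j^2/h^2$. Take $w$ from (N3) for $x$, and let $\bar w$ be the largest weight of a spike. Then $N(x)-N(y)\le rh\bar w$ and $N(x)\ge kh\bar w$, so $k\alpha\le r$. If $\kappa_0<17r+k$, then $\kappa\alpha^2\le(18r+2k)\alpha^2\le20r$. In this case $\Lambda\le40\epsilon^{-2}$, and (10) suffices.

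Otherwise $\kappa_0\ge17r$ and $\kappa_0\ge\kappa/2$. Rescale so that $h=n^4$. Since $\epsilon N(x)\le N(x)-N(y)\le rh$, all entries are at most $n^{5.5}$. Round $y$ down to an integer vector $y'$, and put $h'=10h$. Rounding lowers a norm by at most $n\le\alpha N(x)$. So by (N4),

$$N(y',h'^{[r]})\ge N(y)+9\alpha N(x)\ge(1+9\alpha)N(y')>e^{3\epsilon}N(y').$$

In particular, the parameter $\alpha$ of the new triple is at least $0.9$ times the old one. Let $J=\{j:1\le y_j\le h\}$. Then

$$\sum_{j\in J}y_j'^2\ge\kappa_0h^2-2nh\ge\tfrac{16}{17}\kappa_0h^2\ge16rh^2 .$$

Lemma 5 applies to $(y',h',r)$ and gives $\Omega(\Lambda/L^3)$. We have shown the following.

**Theorem 6.** *Let $N$ be a symmetric norm on $\mathbb R^n$ and $n^{-1/2}\le\epsilon\le1/2$. Every public-coin protocol that gives an $\epsilon$-accurate estimate of $N(u-v)$ for all $u,v\in\{0,\dots,n^6\}^n$ communicates $\Omega(\Lambda(N,\epsilon)/\log^3n)$ bits, whatever the number of rounds.* □

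A $P$-pass algorithm, run on a stream that inserts $u$ and then deletes $v$, gives a protocol that sends the memory $2P-1$ times. In the other direction, apply Theorem 2 with $s=\lceil192^2\nu^4t\Lambda\rceil$ and with $g$ the largest power of two not exceeding $P/2$. The additive terms in the space bound are absorbed when $P\le\epsilon\Lambda$.

For $g=1$ the algorithm is also a two-message protocol. Alice sends the sketches of $u$. Bob subtracts those of $v$ and returns the sets $H_{j,1}$, together with his entries on them. Alice then computes $\hat f$. Together these observations give the main result.

**Theorem 7.** *Let $N$ be a symmetric norm on $\mathbb R^n$, let $n^{-1/2}\le\epsilon\le1/2$, and put $\Lambda=\Lambda(N,\epsilon)$.*

*(a) Suppose $m\ge2n$, $M\ge n^6$, $mM\le n^{O(1)}$ and $2\le P\le\epsilon\Lambda$. Every $\epsilon$-accurate $P$-pass algorithm uses $\Omega(\Lambda/(P\log^3n))$ bits. There is one that uses $O((\Lambda/P)\log^8n)$ bits, $O(\log^2n)$ time per update and one oracle evaluation of $N$.*

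*(b) The randomized communication complexity of $\epsilon$-accurate estimation of $N(u-v)$, for $u,v\in\{0,\dots,n^6\}^n$, is $\Omega(\Lambda/\log^3n)$. It is $O(\Lambda\log^8n)$ with two messages.* □

**Examples.** We first note that $\epsilon^{-2}$, the cost of accuracy for $F_1$, is the largest possible. Raising the spikes from $h$ to $h/\alpha$ makes the new $\alpha$ at least $1/2$, by (N4), and leaves the new $\kappa$ at least $\alpha^2\kappa$. Hence

$$\Lambda(N,\epsilon)\le\epsilon^{-2}\Lambda(N,1/2).$$

By Theorem 6 and the algorithm of [3], $\Lambda(N,1/2)=\tilde O(\mathrm{mmc}(N)^2)$.

We now verify the table. In each lower bound below, $y$ is the all-ones vector of length $n-r$.

*The $\ell_p$ norms.* Let $\theta=rh^p/\|x\|_p^p$, so that $\alpha\le\theta\le1$. For $p\le2$ we have $\kappa\le r/\theta$, and so $\Lambda=\epsilon^{-2}$. For $p>2$, Hölder's inequality gives $\kappa\le n^{1-2/p}(r/\theta)^{2/p}$. Using $\min(1,z)\le z^{2/p}$, we get $\Lambda\le n^{1-2/p}\epsilon^{-4/p}$. The choice $r=\lfloor\epsilon^{-2}/2\rfloor$, $h=2((n-r)/r)^{1/p}$ has $\alpha\ge1/2$ and attains this bound up to a constant.

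*The top-$k$ norm.* Here $\alpha\le\min(r,k)h/N(x)$ and $\kappa\le N(x)/h+nN(x)^2/(kh)^2$. Hence $\kappa\alpha^2/r\le1+n/k$. The choice $r=\min(k,\lfloor n/2\rfloor)$, $h=6$ has $\alpha\ge1/2$ and $\kappa\ge n/72$. So $\Lambda=\Theta(\min(n,n/(k\epsilon^2)))$.

*Two equivalent norms.* Let $D\ge2$ and $n\ge1+D^2/\epsilon^2$, and put $\theta=rh^2/\|x\|_2^2$.

For $N_+(x)=\|x\|_2+D\|x\|_\infty$ we have $\kappa\le r/\theta$ and $\alpha\le\theta+D\sqrt{\theta/r}$, so $\kappa\alpha^2/r\le2+2D^2$. The choice $r=1$, $h=5\epsilon\sqrt{n-1}/D$ has $\alpha\ge\epsilon$ and $\kappa\ge D^2/(25\epsilon^2)$. So $\Lambda(N_+,\epsilon)=\Theta(D^2\epsilon^{-2})$.

For $N_{\max}(x)=\max(\|x\|_2,D\|x\|_\infty)$ there are two cases. If $N_{\max}(x)=\|x\|_2$, then $\alpha\le\theta$ and the value is at most $\epsilon^{-2}$. Otherwise $\alpha>0$ forces $\|x\|_\infty=h$, and then $\kappa\le D^2$. The choice $r=1$, $h=2\sqrt{n-1}/D$ has $\alpha\ge1/2$ and $\kappa\ge D^2/4$. So $\Lambda(N_{\max},\epsilon)=\Theta(D^2+\epsilon^{-2})$.

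This last norm also shows that Theorem 7(a) needs $P\ge2$. Let $\epsilon\le1/4$, $a=\lfloor1/(4\epsilon)\rfloor$ and $k=\lfloor(D-1)^2a^2\rfloor$. For $x\in\{0,1\}^k$ we have $N_{\max}(x+ae_i)=D(a+x_i)$, so an $\epsilon$-accurate estimate reveals $x_i$. By the one-way lower bound for the index problem [10], a single pass needs $\Omega(k)=\Omega(D^2\epsilon^{-2})$ bits. For $D=1/\epsilon$, the second pass thus lowers the space from $\Omega(\epsilon^{-4})$ to $\tilde O(\epsilon^{-2})$.
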